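# Making Arbitrary Bounded Noise Gaussian in Regression with Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression under observation noise that may be biased, non-random, or chosen from all the past data. The inputs are i.i.d., bounded and symmetric about a known mean, with a known covariance matrix $B$. The noise is bounded, does not anticipate the inputs, and has average power at most a known $\sigma^2$.

We propose a randomized recursive algorithm whose error has the law $\mathcal N(0,(1+\varepsilon)\sigma^2B^{-1}/n)$, whatever the noise, up to a total variation distance $80nL\,e^{-cn/L}$. Here $L$ bounds the squared norm of the standardized input, and $c>0$ depends only on $\varepsilon$ and on the ratio of the noise amplitude to $\sigma$. The resulting condition $L\log n=o(n)$ is sharp in order.

Consequently, for centered inputs with a known law, every procedure designed for Gaussian white noise can be used under arbitrary noise. This holds for every parameter set and every bounded loss, at the price of a factor $1+\varepsilon$ in the noise level and an additive error of the above order.

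## 1 Introduction

Most of the theory of linear regression is written for independent Gaussian noise. Fisher [1] proposed to protect an experiment against noise of unknown nature by randomizing its inputs. Goldenshluger and Polyak [2] and Granichin [3] showed that, with random inputs, recursive estimates remain consistent under almost arbitrary noise. In [3] the error covariance is bounded by $\sigma^2B^{-1}/n+o(1/n)$ for centered inputs, just as in the standard case.

This is a statement about one loss function in a fixed dimension. Tests, confidence sets, selection rules and shrinkage estimates depend on the whole law of the error, and that law changes with the noise. The purpose of this paper is to recover the standard case in full. We construct an estimate whose error has one and the same normal law for all admissible noises, up to an exponentially small distance in total variation. The number of parameters may be almost as large as $n/\log n$. From this estimate one can generate a sample of the standard Gaussian model and pass it to any procedure.

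Central limit theorems do not give such a result. In high dimension they treat convex sets [4], rectangles [5], or transport and entropy distances [6], and their errors decrease as a power of $n$. Moreover, when the noise chooses its power adaptively, the normalized sum need not have a normal limit. Efficient nonasymptotic confidence sets for martingale data are studied in [7]; they address coverage rather than the law of an estimate.

Closer in purpose is Le Cam's equivalence theory for regression [8], [9] and for multinomial data [10]. It needs no factor $1+\varepsilon$, but it compares specified families of distributions. For $r$ multinomial cells the bound of [10] has order $r\log r/\sqrt n$. Lou, Bresler and Pananjady [11] use signed kernels to convert certain known noise laws into Gaussian ones with high accuracy. Bernoulli factories [12] convert coins of unknown bias exactly. We know of no earlier conversion that serves all adaptive bounded noises at once and nearly preserves the variance.

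Three of our devices are borrowed:

- Lindeberg's replacement argument.
- The completion of a martingale by a Gaussian term, as in [13].
- The Poisson sample size, used for unbiased estimation of exponentials, as in [14].

The new ingredient is an explicit law of random multipliers. It makes each observation act on a Gaussian distribution in an affine way, so that only its conditional mean matters.

## 2 Problem statement and assumptions

Consider the model

$$(1)\qquad y_t=\phi_t^T\theta_*+v_t,\qquad t=1,\dots,n,$$

with observed inputs $\phi_t\in\mathbf R^r$, observed outputs $y_t\in\mathbf R$, and an unknown $\theta_*\in\mathbf R^r$. The pair $(\phi_t,v_t)$ is adapted to a filtration $(\mathcal F_t)_{t\ge0}$. We use two assumptions.

**(A)** The inputs are identically distributed, and $\phi_t$ is independent of $\mathcal F_{t-1}$. The mean $m=\mathrm E\phi_t$ is known. The vector $\Delta_t=\phi_t-m$ has a symmetric distribution with a known covariance matrix $B\succ0$. Finally, $\phi_t^TB^{-1}\phi_t\le L$ a.s.

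**(B)** There are $\mathcal F_{t-1}$-measurable variables $\bar v_t$, $s_t$ and constants $C_v\ge\sigma>0$, with $\sigma$ known, such that a.s.

$$\mathrm E\{v_t\mid\mathcal F_{t-1},\phi_t\}=\bar v_t,\qquad \mathrm E\{v_t^2\mid\mathcal F_{t-1},\phi_t\}\le s_t^2,\qquad \sum_{t=1}^ns_t^2\le n\sigma^2,\qquad |v_t|\le C_v .$$

Nothing else is assumed about the conditional means $\bar v_t$. In particular, $v_t$ may be any function of the past and of $\theta_*$ that obeys the amplitude and power bounds. The bounded random perturbations $\theta_*+\zeta_t$ of the parameter considered in [3] are also covered: one includes $\phi_t^T\zeta_t$ in $v_t$ and enlarges $\sigma$ and $C_v$.

Put $\Lambda=LC_v^2/\sigma^2$. Under (A), both $m+\Delta_t$ and $m-\Delta_t$ obey the norm bound. The parallelogram identity gives $m^TB^{-1}m+\Delta_t^TB^{-1}\Delta_t\le L$, and hence $r\le L\le\Lambda$. For independent $\pm1$ coordinates, $L=r$.

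Below, $\xi$ denotes a standard normal vector, and $\preceq$ is the semidefinite order. All auxiliary random variables are independent of each other and of $\mathcal F_n$.

## 3 Estimation algorithms

Fix $0<\kappa\le1/20$ and put $b=1/(1-\kappa)$. Let $W_1,W_2,\dots$ have the generalized inverse Gaussian density

$$(2)\qquad p(w)=\frac{b^2}{\sqrt{2\pi}}\,w^{-5/2}\exp\Big\{-\frac{(b-\kappa w)^2}{2w}\Big\},\quad w>0,$$

and put $X_t=b-\kappa W_t$. Then $\mathrm EX_t=1$ and $\mathrm EW_t=b$.

We begin with a rule for averaging vectors $g_1,\dots,g_k\in\mathbf R^r$. Choose a target covariance matrix $\Sigma$, put $\lambda=(1-\kappa)k$, and draw $N$ from the Poisson law with mean $\lambda$. Compute

$$(3a)\qquad S_t=S_{t-1}+\lambda^{-1}X_tg_t,\qquad S_0=0,$$

$$(3b)\qquad R_t=R_{t-1}-\lambda^{-2}W_tg_tg_t^T,\qquad R_0=\Sigma,$$

$$(3c)\qquad \hat\mu=S_N+R_N^{1/2}\xi .$$

If $N\ge k$ or $R_N\not\succeq0$, put $\hat\mu=0$. The matrix $R_t$ is the part of the target covariance that has not yet been spent.

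**Theorem 1** *Let $g_t$ be adapted and $\mathrm E\{g_t\mid\mathcal F_{t-1}\}=\mu$ for $t\le k$, where $\mu$ is $\mathcal F_0$-measurable. Let $s>0$ and $G\ge1$ be constants, and let $\Omega_t\in\mathcal F_t$ be events on which $\|g_t\|\le Gs$.*

***If*** *a.s.*

$$\sum_{t=1}^k\mathrm E\{g_tg_t^T1_{\Omega_t}\mid\mathcal F_{t-1}\}\preceq ks^2I,\qquad \Sigma\succeq(1+7\kappa)\frac{s^2}{k}I,$$

***then*** *for every Borel function $f:\mathbf R^r\to[0,1]$ the algorithm (3) satisfies*

$$\big|\mathrm E\{f(\hat\mu-\mu)\mid\mathcal F_0\}-\mathrm Ef(\Sigma^{1/2}\xi)\big|\le(5k+r+1)e^{-\kappa^3k/(3G^2)}+6\sum_{t=1}^k\mathrm E\Big\{\Big(1+\frac{\|g_t\|}{s\sqrt{\kappa k}}\Big)1_{\Omega_t^c}\,\Big|\,\mathcal F_0\Big\}.$$

For bounded vectors the last sum can be made zero. No smoothness, symmetry or nondegeneracy of the $g_t$ is required.

We now turn to the model (1). Given $0<\varepsilon\le1$, put

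$$\kappa=\varepsilon/20,\qquad n_0=\lceil\kappa n\rceil,\qquad k=n-n_0,\qquad \Sigma=(1+\varepsilon)\sigma^2B^{-1}/n .$$

The first $n_0$ observations give a preliminary estimate

$$(4a)\qquad \bar\theta=\Big(\sum_{t\le n_0}\Delta_t\phi_t^T\Big)^{-1}\sum_{t\le n_0}\Delta_ty_t ,$$

with $\bar\theta=0$ if the matrix is singular. We apply (3) to the remaining $k$ observations:

$$(4b)\qquad g_t=B^{-1}\Delta_t(y_t-\phi_t^T\bar\theta),\quad n_0<t\le n;\qquad \hat\theta=\bar\theta+\hat\mu .$$

Each recursive step costs $O(r^2)$ operations. The algorithm uses neither $L$ nor $C_v$. The next theorem is our main result.

**Theorem 2** *Let Assumptions* **(A)** *and* **(B)** *hold.* ***Then*** *for every $\theta_*\in\mathbf R^r$ and every Borel set $A\subset\mathbf R^r$ the estimate (4) satisfies*

$$(5)\qquad \big|\mathrm P\{\hat\theta-\theta_*\in A\mid\mathcal F_0\}-\mathrm P\{\Sigma^{1/2}\xi\in A\}\big|\le\delta_n:=80\,nL\exp\Big\{-\frac{\kappa^3n}{16\Lambda}\Big\}.$$

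If $\Lambda\log n=o(n)$, then $\delta_n\to0$, and $\varepsilon$ may be allowed to tend to zero slowly. We have not tried to optimize the constants.

To state the consequence for other problems, fix any set $\Theta\subset\mathbf R^r$, any decision space, and any measurable loss with values in $[0,1]$. Let $\mathcal R_{\rm arb}$ be the minimax risk over $\theta_*\in\Theta$ and all noises satisfying (B). Let $\mathcal R_{\rm st}(\sigma)$ be the minimax risk over $\theta_*\in\Theta$ with the same input law and i.i.d. $\mathcal N(0,\sigma^2)$ noise independent of the inputs. Randomized procedures are allowed in both problems.

**Theorem 3** *Let* **(A)** *and* **(B)** *hold, let $m=0$, and let the input law be known.* ***Then*** *one randomized transformation, independent of $\theta_*$ and of the noise, turns the data (1) into a sample of the standard model with noise level $(1+\varepsilon)\sigma$, up to total variation distance $2\delta_n$. Moreover,*

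$$(6)\qquad \mathcal R_{\rm st}(\sigma)-2n\,e^{-C_v^2/(2\sigma^2)}\le\mathcal R_{\rm arb}\le\mathcal R_{\rm st}\big((1+\varepsilon)\sigma\big)+2\delta_n .$$

For $C_v=2\sigma\sqrt{\log n}$ and $L\log^2n=o(n)$, both remainders in (6) tend to zero. They do so uniformly over all parameter sets and losses.

The next theorem shows the limits of (5). Put $\psi(x)=\mathrm P\{|\xi_1|\le x/2\}$. This is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(x,1)$.

**Theorem 4** *(a) Let $\phi_t$ be uniform on the $2r$ signed coordinate vectors of length $\sqrt r$, so that $L=r$, and let $v_t=0$. Let $\pi_n$ be the probability that some coordinate is never used.* ***Then*** *for every estimate and every fixed $\Sigma$, the supremum over $\theta_*$ of the total variation distance between the error law and $\mathcal N(0,\Sigma)$ is at least $\pi_n$.*

*(b) Let* **(A)** *hold with $m=0$. Let $n\ge2$, $C_v=2\sigma\sqrt{\log n}$ and $0<c<1$.* ***Then*** *for every estimate there are $\theta_*$ and a noise satisfying* **(B)** *for which the distance between the error law and $\mathcal N(0,c\sigma^2B^{-1}/n)$ is at least $\frac12[\psi(c^{-1/2})-\psi(1)]-2/n$.*

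In (a), $\pi_n\ge(1-1/r)^n$. By the coupon collector theorem, $\pi_n\to1$ when $r\to\infty$ and $n\le\frac12r\log r$. So neither the order $n/L$ of the exponent nor the logarithm in the sample size can be improved in general. By (b), the factor $1+\varepsilon$ cannot be replaced by a constant below one.

For Gaussian inputs and noise of a prescribed energy there is also an exact statement, valid even for $r>n$. Let $\Phi$ be the matrix with rows $\phi_t^T$, and let $y,v\in\mathbf R^n$ be the vectors of outputs and noises.

**Theorem 5** *Let $\phi_t\sim\mathcal N(0,B)$ be independent of $\mathcal F_{t-1}$, and let $v_t$ be $\mathcal F_{t-1}$-measurable.* ***If*** *$\|v\|=\rho$ a.s. for a constant $\rho$, and $U$ is a uniformly distributed orthogonal matrix,* ***then*** *$(U\Phi,Uy)$ has exactly the law of $(\Phi,\Phi\theta_*+\rho u)$, where $u$ is uniform on the unit sphere and independent of $\Phi$.*

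For noise independent of all the inputs this is the classical rotation argument; see, e.g., [15]. The point here is that the noise may depend on past inputs. Related measure-preserving random rotations were studied in [16].

**Remarks.** 1. Suppose that $v_t$ and $\phi_t$ are conditionally independent given $\mathcal F_{t-1}$, and that (B) holds without the amplitude bound. Then $v_t1_{\{|v_t|\le C_v\}}$ satisfies (B). So (5) holds unconditionally with $\sum_t\mathrm P\{|v_t|>C_v\}$ added to $\delta_n$.

2. Unbounded inputs symmetric about zero can be treated by replacing those outside a centered ellipsoid with zero. The algorithm then ignores the corresponding outputs. Theorem 2 applies with $B$ and $L$ computed for the truncated inputs.

## 4 Proofs

We use the following facts from [17, Corollary 3.3 and Theorem 1.1]. For a fixed symmetric matrix $H$ and a random symmetric matrix $Y$,

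$$(7)\qquad \mathrm E\operatorname{tr}\exp(H+Y)\le\operatorname{tr}\exp(H+\log\mathrm Ee^Y).$$

For $j$ independent vectors $z_i\in\mathbf R^r$ with $\mathrm Ez_iz_i^T=I$ and $\|z_i\|^2\le L$, and for $0<\varepsilon\le1$,

$$(8)\qquad \mathrm P\Big\{\sum z_iz_i^T\not\succeq\tfrac j2I\Big\}\le re^{-j/(8L)},\qquad \mathrm P\Big\{\sum z_iz_i^T\not\preceq(1+\varepsilon)jI\Big\}\le re^{-\varepsilon^2j/(3L)} .$$

### 4.1 The multipliers

Let $W$ have density (2), let $X=b-\kappa W$, and let $\gamma_T$ be the density of $\mathcal N(0,T)$. Define the decreasing function

$$\eta(T)=5\max(1,T^{-1/2})\,e^{-\kappa^2T/2},\qquad \eta(\infty)=0 .$$

**Lemma 1** *(a) The function $p$ is a probability density, $\mathrm EW=b$, and $\mathrm Ee^{\beta W}\le1+b^2\beta$ for $0\le\beta\le\kappa^2/2$.*

*(b) For every $T>0$ the function*

$$D_T(y)=\Big(1+\frac yT\Big)\gamma_T(y)-\int_0^Tp(w)\,\gamma_{T-w}(y-b+\kappa w)\,dw$$

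*satisfies $\int|D_T(y)|\,dy\le\eta(T)$.*

*Proof.* Let $c>0$. A Brownian motion started at $b-c$ meets the line $w\mapsto b-\kappa w$ almost surely. By the Bachelier–Lévy formula [18], the first meeting time has density

$$f_c(w)=\frac{c}{\sqrt{2\pi w^3}}\exp\Big\{-\frac{(c-\kappa w)^2}{2w}\Big\}.$$

Since $1-\kappa=1/b$, differentiation gives

$$(9)\qquad \big(f_c-\partial_cf_c\big)\big|_{c=b}=\Big(1-\kappa-\frac1b+\frac bw\Big)f_b=\frac bw\,f_b=p .$$

For $c$ near $b$, the function $|\partial_cf_c|$ has an integrable majorant. Differentiating $\int f_c=1$ therefore gives $\int p=1$. Also $\mathrm EW=b\int f_b=b$.

Put $x=b-1=\kappa b$. We have $\int_0^\infty w^{-5/2}e^{-b^2/(2w)}dw=\sqrt{2\pi}/b^3$, so

$$\mathrm Ee^{\kappa^2W/2}=\frac{e^x}{b}=1+\frac{e^x-1-x}{b}\le1+\frac{x^2(1+x)}{2b}=1+\frac{b^2\kappa^2}{2}.$$

Convexity in $\beta$ completes (a).

For (b), let $y>b-\kappa T$. A path that is at $y$ at time $T$ has already met the line. The strong Markov property gives

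$$\gamma_T(y-b+c)=\int_0^Tf_c(w)\,\gamma_{T-w}(y-b+\kappa w)\,dw .$$

The second factor of the integrand is bounded, so we may apply $1-\partial_c$ at $c=b$. By (9), we obtain $D_T(y)=0$ for all $y>b-\kappa T$.

Next, $\int D_T=\mathrm P\{W>T\}\ge0$, and therefore $\int|D_T|\le2\int D_T^+$. For $y\le b-\kappa T$ we have $D_T(y)\le(1+b/T)\gamma_T(y)$. Hence

$$\int|D_T|\le2\Big(1+\frac bT\Big)\int e^{\kappa(b-\kappa T-y)}\gamma_T(y)\,dy=2\Big(1+\frac bT\Big)e^{\kappa b}e^{-\kappa^2T/2}.$$

For $T\ge1$ this is at most $\eta(T)$, because $b\le20/19$. For $T<1$ the definition of $D_T$ gives directly $\int|D_T|\le2+T^{-1/2}\le\eta(T)$. ∎

Fix a Borel function $f:\mathbf R^r\to[0,1]$. Put $F(x,R)=\mathrm Ef(x+R^{1/2}\xi)$ if $R\succeq0$, and $F(x,R)=0$ otherwise. For $R\succ0$ this function is smooth in $x$.

**Lemma 2** *For $R\succ0$ and $x,a\in\mathbf R^r$,*

$$\big|\mathrm EF(x+Xa,\,R-Waa^T)-F(x,R)-a^T\nabla_xF(x,R)\big|\le\eta\Big(\frac1{a^TR^{-1}a}\Big).$$

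*Proof.* The case $a=0$ is trivial. Otherwise put $T=1/(a^TR^{-1}a)$. Then $R-waa^T\succeq0$ exactly when $w\le T$.

Let $K(y)=F(x+ya,R-Taa^T)$, so that $0\le K\le1$. Splitting off the Gaussian component along $a$, we get for all real $u$ and all $0\le w<T$

$$F(x+ua,R-waa^T)=\int K(y)\,\gamma_{T-w}(y-u)\,dy .$$

Taking $w=0$ and differentiating at $u=0$ gives

$$F(x,R)+a^T\nabla_xF(x,R)=\int K(y)\,(1+y/T)\,\gamma_T(y)\,dy.$$

Taking $(u,w)=(X,W)$ and averaging, we see that the difference in the lemma equals $-\int KD_T$. Lemma 1(b) applies. ∎

### 4.2 Proof of Theorem 1

By scaling, take $s=1$. All expectations and probabilities are conditional on $\mathcal F_0$. We may assume $\kappa k\ge b^2G^2$, since otherwise the asserted bound exceeds one.

Let $0=\tau_0<\tau_1<\dots$ be the arrival times of a Poisson process of rate $\lambda$, and realize $N$ as $\max\{t:\tau_t\le1\}$. Run (3a) and (3b) for all $t\le k$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $(W_j,\tau_j)_{j\le t}$.

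*Step 1: an approximate martingale.* The events

$$A_t=\{\tau_t\le1,\ R_t\succeq\kappa I/k\}$$

decrease with $t$, and $A_0$ is certain. Put $M_0=F(0,\Sigma)$. Outside $A_{t-1}$ put $M_t=M_{t-1}$. On $A_{t-1}$ put

$$M_t=\begin{cases}F(S_t-\tau_t\mu,\ R_t),&\tau_t\le1,\\ F(S_{t-1}-\mu,\ R_{t-1}),&\tau_t>1.\end{cases}$$

Condition on $\mathcal G_{t-1}$ and suppose that $A_{t-1}$ holds. Write $u_0=\tau_{t-1}$ and

$$h(u)=F(S_{t-1}-u\mu,\ R_{t-1}),$$

so that $M_{t-1}=h(u_0)$.

Given $\tau_t=u\le1$, apply Lemma 2 with $a=g_t/\lambda$ and then average over $g_t$. The linear term has expectation $\mu^T\nabla_xF/\lambda=-h'(u)/\lambda$. Also

$$\frac1{a^TR_{t-1}^{-1}a}\ge T_t:=\frac{\kappa k}{b^2\|g_t\|^2}.$$

So the conditional mean of $M_t$ differs from $h(u)-h'(u)/\lambda$ by at most $\mathrm E\{\eta(T_t)\mid\mathcal G_{t-1}\}$.

The gap $\tau_t-u_0$ is exponential with rate $\lambda$, and integration by parts gives

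$$\int_{u_0}^1\lambda e^{-\lambda(u-u_0)}\Big(h(u)-\frac{h'(u)}\lambda\Big)du+e^{-\lambda(1-u_0)}h(1)=h(u_0).$$

Therefore $|\mathrm EM_t-\mathrm EM_{t-1}|\le\mathrm E\eta(T_t)$.

On $\Omega_t$ we have $T_t\ge1$ and $\eta(T_t)\le5e^{-\kappa^3k/(3G^2)}$. In all cases $\eta(T_t)\le5+6\|g_t\|/\sqrt{\kappa k}$. Summation yields

$$(10)\qquad |\mathrm EM_k-M_0|\le5k\,e^{-\kappa^3k/(3G^2)}+\sum_t\mathrm E\Big(5+\frac{6\|g_t\|}{\sqrt{\kappa k}}\Big)1_{\Omega_t^c}.$$

*Step 2: its terminal value.* If $\tau_k>1$ and $R_k\succeq\kappa I/k$, then

$$M_k=F(S_N-\mu,R_N)=\mathrm E\{f(\hat\mu-\mu)\mid\mathcal G_k\}.$$

Both $M_k$ and $f$ take values in $[0,1]$, so

$$(11)\qquad |\mathrm Ef(\hat\mu-\mu)-\mathrm EM_k|\le\mathrm P\{N\ge k\}+\mathrm P\{R_k\not\succeq\kappa I/k\}.$$

The Poisson Chernoff bound gives $\mathrm P\{N\ge k\}\le e^{k(\kappa+\log(1-\kappa))}\le e^{-\kappa^2k/2}$.

*Step 3: the covariance is not exhausted.* Put

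$$\beta=\frac{\kappa^2}{2G^2},\qquad Q_t=W_tg_tg_t^T1_{\Omega_t},\qquad V_t=\mathrm E\{g_tg_t^T1_{\Omega_t}\mid\mathcal F_{t-1}\}.$$

The matrix $Q_t$ has rank at most one, and $\beta\|g_t\|^2\le\kappa^2/2$ on $\Omega_t$. Lemma 1(a) gives

$$\mathrm E\{e^{\beta Q_t}\mid\mathcal G_{t-1}\}\preceq I+\beta b^2V_t.$$

The logarithm of the left side is thus at most $\beta b^2V_t$. By (7),

$$\operatorname{tr}\exp\Big(\beta\sum_{j\le t}(Q_j-b^2V_j)\Big)$$

is a supermartingale with initial value $r$. Since $\sum V_t\preceq kI$, Markov's inequality gives

$$\mathrm P\Big\{\sum_{t\le k}Q_t\not\preceq(b^2+\kappa)kI\Big\}\le re^{-\kappa^3k/(2G^2)}.$$

Outside this event, and when all the $\Omega_t$ occur,

$$kR_k\succeq\big(1+7\kappa-b^4-b^2\kappa\big)I\succeq\kappa I .$$

The last inequality holds at $\kappa=0$ and $\kappa=1/20$, and between them by convexity. Consequently

$$\mathrm P\{R_k\not\succeq\kappa I/k\}\le re^{-\kappa^3k/(2G^2)}+\sum_t\mathrm P(\Omega_t^c).$$

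Together with (10) and (11), this proves the theorem. ∎

### 4.3 Proof of Theorem 2

A linear change of variables reduces the problem to $B=I$ and $\sigma=1$. Then $C_v\ge1$, $\Lambda=LC_v^2$, and $\phi_t,\Delta_t,m$ have norms at most $\sqrt L$. Probabilities are conditional on $\mathcal F_0$.

Put $q=\exp\{-\kappa^3n/(16\Lambda)\}$. We may assume $\kappa^3n\ge\Lambda$, since otherwise $\delta_n>1$. In particular, $k\ge(1-2\kappa)n$.

*Step 1: the preliminary estimate.* Let $H=\sum_{t\le n_0}\Delta_t\Delta_t^T$ and $\mathcal E_0=\{H\succeq n_0I/2\}$. By (8), $\mathrm P(\mathcal E_0^c)\le rq$. On $\mathcal E_0$ define

$$U_v=H^{-1}\sum_{t\le n_0}\Delta_tv_t,\qquad U_1=H^{-1}\sum_{t\le n_0}\Delta_t .$$

These are least squares coefficients for response vectors of norms at most $C_v\sqrt{n_0}$ and $\sqrt{n_0}$. Hence $\|U_v\|\le\sqrt2C_v$ and $\|U_1\|\le\sqrt2$.

Let $\mathcal Z$ be generated by the matrices $\Delta_t\Delta_t^T$, $t\le n_0$. The inputs after time $t$ are independent of $\mathcal F_t$, so (B) and symmetry give

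$$\mathrm E\{\Delta_tv_t\mid\mathcal F_{t-1}\vee\mathcal Z\}=\bar v_t\,\mathrm E\{\Delta_t\mid\Delta_t\Delta_t^T\}=0 .$$

Fix $z$ with $\|z\|^2\le L$. Given $\mathcal Z$, the variable $z^TU_v$ is a sum of martingale differences. They are bounded by the $\mathcal Z$-measurable numbers $C_v|z^TH^{-1}\Delta_t|$. On $\mathcal E_0$ the squares of these numbers sum to $C_v^2z^TH^{-1}z\le2\Lambda/n_0$. Azuma's inequality, and the same argument for $U_1$, give

$$(12)\qquad \mathrm P\{\mathcal E_0,\ |z^TU_v|>\kappa/2\}\le2q,\qquad \mathrm P\{\mathcal E_0,\ |z^TU_1|>1/2\}\le2q .$$

By independence, (12) also holds for $z=\phi_t$ with $t>n_0$.

Let $\mathcal E=\mathcal E_0\cap\{|m^TU_1|\le1/2\}$. Then $\mathcal E\in\mathcal F_{n_0}$ and $\mathrm P(\mathcal E^c)\le(r+2)q$. On $\mathcal E$ the matrix in (4a) equals $H(I+U_1m^T)$ and is invertible. With $\mu=\theta_*-\bar\theta$, we obtain

$$\mu=-U_v+\frac{m^TU_v}{1+m^TU_1}\,U_1,\qquad |\phi_t^T\mu|\le|\phi_t^TU_v|+2\,|\phi_t^TU_1|\,|m^TU_v| .$$

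For $t>n_0$ put $\Omega_t=\{|\phi_t^T\mu|\le\kappa\}$. From (12) and the norm bounds on $U_v$ and $U_1$,

$$(13)\qquad \mathrm P(\mathcal E\cap\Omega_t^c)\le6q,\qquad |\phi_t^T\mu|\le6LC_v\ \text{ on }\mathcal E .$$

*Step 2: application of Theorem 1.* We work on $\mathcal E$, with $\mathcal F_{n_0}$ as the initial σ-algebra. Here $g_t=\Delta_t(v_t+\phi_t^T\mu)$, so $\mathrm E\{g_t\mid\mathcal F_{t-1}\}=\mu$.

On $\Omega_t$ we have $\|g_t\|\le2\sqrt\Lambda$ and $(v_t+\phi_t^T\mu)^2\le(1+\kappa)(v_t^2+\kappa)$. By (B),

$$\sum_{t>n_0}\mathrm E\{g_tg_t^T1_{\Omega_t}\mid\mathcal F_{t-1}\}\preceq(1+\kappa)^2nI .$$

Take $s^2=(1+\kappa)^2n/k$ and $G=2\sqrt\Lambda$. The condition on $\Sigma$ follows from

$$\frac{(1+7\kappa)(1+\kappa)^2}{(1-2\kappa)^2}\le1+20\kappa .$$

This again holds at $\kappa=0$ and $\kappa=1/20$, and between them by convexity.

Since $k\ge0.9n$, the exponential in Theorem 1 is at most $q$. By (13), on $\mathcal E$,

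$$\frac{\|g_t\|}{s\sqrt{\kappa k}}\le7L\sqrt{\frac{\Lambda}{\kappa n}}\le7\kappa L\le L.$$

Finally, $\hat\theta-\theta_*=\hat\mu-\mu$. Average the bound of Theorem 1 over $\mathcal E$ and add $\mathrm P(\mathcal E^c)$. The left side of (5) is at most

$$(r+2)q+(5n+r+1)q+6n\cdot2L\cdot6q\le80\,nLq.\qquad∎$$

### 4.4 Proofs of Theorems 3, 4 and 5

*Proof of Theorem 3.* Draw an independent copy $\Phi'$ of the input matrix. By (8), $\Phi'^T\Phi'\preceq(1+\varepsilon)nB$ except with probability at most $\delta_n$. When this inequality holds, the matrix

$$J=(1+\varepsilon)^2\sigma^2I_n-\Phi'\Sigma\Phi'^T$$

is positive semidefinite, and we put $y'=\Phi'\hat\theta+J^{1/2}\xi'$ with a new standard normal vector $\xi'$. Otherwise put $y'=0$.

If $\hat\theta$ had exactly the law $\mathcal N(\theta_*,\Sigma)$, then, given such a $\Phi'$, the vector $y'$ would have the law $\mathcal N(\Phi'\theta_*,(1+\varepsilon)^2\sigma^2I_n)$. Theorem 2 gives the first assertion. Applying any procedure to $(\Phi',y')$ gives the upper bound in (6).

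For the lower bound, take Gaussian white noise and replace by zero its values outside $[-C_v,C_v]$. The result satisfies (B). It differs from the original noise with probability at most $2ne^{-C_v^2/(2\sigma^2)}$. ∎

*Proof of Theorem 4.* (a) Draw $\theta_*$ uniformly from $[-a,a]^r$. Given the data, an unused coordinate of $\theta_*$ is still uniform. Hence every estimate $\tilde\theta$ satisfies

$$\mathrm P\{\|\tilde\theta-\theta_*\|\le x\}\le1-\pi_n+x/a .$$

Compare this with $\mathrm P\{\|\Sigma^{1/2}\xi\|\le x\}$. Let $a\to\infty$ and then $x\to\infty$.

(b) Take the parameters $0$ and $\theta'$, where $\theta'^TB\theta'=\sigma^2/n$. Under Gaussian white noise the two laws of the data are at distance $\mathrm E\psi(\|\Phi\theta'\|/\sigma)$. This is at most $\psi(1)$, since $\psi$ is concave and increasing. Truncating the noise as above adds at most $4/n$.

The two target laws of the estimate are at distance $\psi(c^{-1/2})$. An estimate cannot increase total variation distance, so the triangle inequality gives the claim. ∎

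*Proof of Theorem 5.* Let $e_1$ be the first coordinate vector, and allow $\rho$ to be $\mathcal F_0$-measurable. We show by induction on $n$ that there is an $\mathcal F_n$-measurable orthogonal matrix $O$ with two properties:

- $Ov=\rho e_1$.
- $O\Phi$ has the law of $\Phi$ and is independent of $\mathcal F_0$.

For $n=1$, take $O$ equal to the sign of $v_1$, with $O=1$ if $v_1=0$.

For $n>1$, the norm $\rho'=(\rho^2-v_1^2)^{1/2}$ of $(v_2,\dots,v_n)$ is $\mathcal F_0$-measurable. Apply the induction hypothesis to rows $2,\dots,n$, starting from $\mathcal F_1$. The transformed rows are Gaussian and independent of $\mathcal F_1$. Together with $\phi_1^T$ they form a matrix that has the law of $\Phi$ and is independent of $\mathcal F_0$.

The noise vector has become $(v_1,\rho',0,\dots,0)$. An $\mathcal F_0$-measurable rotation of the first two coordinates takes it to $\rho e_1$ and preserves the conditional law of the matrix. This completes the induction.

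Now $U'=UO^T$ is uniform and independent of $\mathcal F_n$, and $(U\Phi,Uv)=(U'O\Phi,\rho U'e_1)$. Given $U'$, the first component has the law of $\Phi$. So the two components are independent and have the required laws. ∎

## 5 Examples

These examples follow from Theorem 2 and involve no simulation. With the present constants, the bound (5) is informative only for large samples.

*Detection.* In the example of [3] the signal $\phi_t$ is uniform on $[0.5,1.5]$ and $|v_t|\le2$. Thus $B=1/12$, $L=27$ and $\Sigma=48(1+\varepsilon)/n$. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. Declare the signal present when $\hat\theta>z_\alpha\Sigma^{1/2}$. For every admissible noise, the false alarm probability is within $\delta_n$ of $\alpha$. The whole power curve is within $\delta_n$ of the Gaussian one.

*Tracking.* Suppose that the parameter is constant on each of $j$ consecutive blocks of length $n$, and that (A) and (B) hold on each block. The bound (5) is conditional on the past. So the $j$ estimation errors are jointly within $j\delta_n$ of independent normal vectors. Any change detector or filter designed for such observations keeps its error probabilities up to $j\delta_n$.

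*Many parameters.* Let the inputs have independent symmetric $\pm1$ coordinates, let $C_v/\sigma$ and $\varepsilon$ be fixed, and let $r=o(n/\log n)$. Then all $r$ coordinates of the error are jointly close to independent normal variables. Chi-square ellipsoids and simultaneous intervals have their nominal coverage up to $\delta_n\to0$. A multiple testing rule that controls the false discovery rate at level $\alpha$ for independent normal observations controls it here at level $\alpha+\delta_n$.

## 6 Conclusion

Under Assumptions (A) and (B), random inputs give more than the standard rate of convergence. When $\Lambda\log n=o(n)$, a recursive algorithm removes the influence of the noise from the whole law of the estimation error and makes that law normal. The variance exceeds the standard one by an arbitrarily small fraction. For centered inputs with a known law, any guarantee with bounded loss proved for Gaussian white noise then transfers to arbitrary bounded noise without a new analysis.

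We have not treated noise with only two moments or inputs with an unknown covariance matrix. The best dependence of $\delta_n$ on $\varepsilon$ and on $C_v/\sigma$ is also open.
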